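# Coded Aggregation of Quantized Gradients: The Cost of Recovering the Integer Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical gradient aggregation, $n_e$ edge nodes send coded gradients to $n_h$ helpers, $s$ links of each edge may straggle, and the helpers aggregate what they receive for a master. Over a finite field, maximum-distance-separable (MDS) codes give the least edge cost. Quantized gradients, however, must be added as integers. We study zero-error recovery of the integer sum of $b$-bit gradients, and measure the edge cost by the number $\Delta$ of extra bits per parity symbol relative to an MDS code. Fix $b$, let $1\le s\le n_h-2$, and require the worst-case helper cost to be below that of plain forwarding by a sufficiently large factor $\gamma$. We prove that $\Delta$ is then bounded away from zero for every scheme. Sharper results hold for schemes in which the helpers form sums in abelian groups or the client codes are systematic, with nonlinear encoders allowed in both cases. In this class, for long gradients and many edges, the optimal $\Delta$ is $\Theta(\log(2\min\{\gamma,n_h/s\}))$. If $\gamma\ge(n_h/s)^2$, it is $(\frac12+o(1))\log_2(n_h/s)$ as $n_h/s\to\infty$, so the redundancy exceeds that of an MDS code by an unbounded factor. This value is attained by a pyramid code over the integers, with edge cost independent of $n_e$ and helper cost logarithmic in $n_e$.

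## I. Introduction

When a model is trained at the edge of a network, a central node needs the sum of the gradients computed by many poorly connected devices. Prakash, Reisizadeh, Pedarsani and Avestimehr [1] proposed placing helper nodes between the devices and the master. Each device protects its gradient against straggling links with an erasure code, and the helpers reduce their own traffic by adding coded symbols from different devices. They showed that the least possible edge cost is $n_h/(n_h-s)$, attained by MDS codes. Sasidharan and Thomas [2] asked how edge cost can be exchanged for helper cost, and obtained a tradeoff from pyramid codes [4]. Krishnan, Thomas and Sasidharan [3] obtained a wider range of operating points from layered MDS codes.

In [2] and [3], the gradient is quantized and then treated as a vector over a finite field. This is harmless when a single gradient is transmitted, but it matters when gradients are added. The learning algorithm needs the ordinary sum, whereas the helpers deliver a sum modulo the characteristic. One can enlarge the field until no overflow occurs, but the parity symbols then become longer than the information symbols, and the MDS cost is lost. Modular and ordinary sums are known to behave differently in distributed source coding [5], [6].

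This paper asks whether the loss is unavoidable, and how large it is. We show that it cannot be avoided once the helpers aggregate substantially. We also show that it need not grow with the number of edge nodes. The next section gives the model and states the results.

## II. Coded Aggregation of Quantized Gradients: Preliminaries

### A. System Model

Logarithms are to base 2. Let $1\le s\le n_h-1$, and put
$$k=n_h-s,\qquad L=2^b,\qquad \mathcal I=\{0,1,\dots,L-1\}.$$
Edge $i$ holds an arbitrary vector $g_i\in\mathcal I^p$, such as the output of a uniform $b$-bit quantizer. Its *client code* maps $g_i$ to binary strings $c_{i1},\dots,c_{in_h}$, and $c_{ij}$ is sent to helper $j$. For each $(i,j)$, the possible strings form a prefix-free set. Client codes may be nonlinear and may differ between edges.

Let $\Omega(s)$ be the set of $n_e\times n_h$ erasure matrices with $s$ erasures in each row. The realized matrix $\epsilon$ is known to the helpers and the master, but not to the edges. Helper $j$ sends a function of its received strings, with values in a finite set $G_j^\epsilon$. For all inputs and all $\epsilon$, the master must recover $\sum_i g_i\in\mathbb Z^p$.

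We count bits and normalize by the size of one gradient:
$$C_{EH}=\max_{i,g_i}\frac1{bp}\sum_j|c_{ij}|,\qquad C_{HM}=\max_{\epsilon\in\Omega(s)}\frac1{bp}\sum_j\log|G_j^\epsilon|.$$
The worst case over $\epsilon$ is the convention of [3]. The average used in [1], [2] is treated in Remark 1.

Forwarding MDS-coded symbols has $C_{HM}=n_e$. We therefore say that a scheme has *gain* $\gamma$ if $C_{HM}\le n_e/\gamma$. Its *excess* $\Delta$ is defined by
$$C_{EH}=1+\frac sk\cdot\frac{b+\Delta}{b}.\tag{1}$$
This is the cost of sending $k$ information symbols of $b$ bits and $s$ parity symbols of $b+\Delta$ bits. The MDS bound of [1] says that $\Delta\ge0$.

**Definition 1.** A scheme is *summing* if every $G_j^\epsilon$ is an abelian group and helper $j$ sends $\sum_i\phi^\epsilon_{ij}(c_{ij})$, where the sum runs over its unerased links. The maps $\phi_{ij}^\epsilon$ and the master's decoder are arbitrary.

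A scheme is *systematic* if each coordinate of each $g_i$ is assigned to a fixed helper $j$ and is determined by $c_{ij}$. The helpers in a systematic scheme may compute arbitrary functions.

Summing schemes include forwarding, partial sums over batches, and linear processing over any finite ring. In particular, they include the aggregation strategies of [1]–[3].

### B. Repetition and Finite-Field Schemes

The repetition scheme of [1] works over the integers. It has $C_{EH}=s+1$, that is, $\Delta=(k-1)b$. The aligned MDS scheme of [1], [2] can be adapted by limiting the number of gradients in each sum.

**Proposition 1.** For every $\gamma\ge1$ and all sufficiently large $n_e$, there is a systematic summing scheme with gain $\gamma$ and $\Delta\le2\log\gamma+7$.

*Proof:* Let $t=\lceil16\gamma^2\rceil$, and choose a prime $q$ with $tL<q<2tL$. Use a systematic $[n_h,k]$ MDS code over an extension of $\mathbb F_q$. Send each information coordinate with $b$ bits and each parity coordinate with $\lceil\log q\rceil$ bits. Then $\Delta\le\log t+2\le2\log\gamma+7$.

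Split the edges having a common erasure pattern into batches of size at most $t$, and let the helpers add within each batch. The master obtains each batch sum modulo $q$, and hence exactly. At most $n_e/t+\binom{n_h}s$ batches are needed. For $n_e\ge t\binom{n_h}s$, this gives $C_{HM}\le2n_e(2+\log t)/t\le n_e/\gamma$. $\square$

### C. Our Contributions

We construct an *integer pyramid scheme* which, for sufficiently long gradients, has
$$\Delta\le\tfrac12\log\tfrac{n_h}s+\log\big(b+\log\tfrac{n_h}s\big)+O(1),\qquad C_{HM}\le n_h\Big(1+\frac{\log 2n_e}b\Big).$$
The same client code serves every $n_e$.

Our main result is a converse. Every summing or systematic scheme with gain $\gamma\ge1$ satisfies
$$\Delta\ge\tfrac12\log R-\log\log(4R)-O(b),\qquad R=\min\{n_h/s,\sqrt\gamma\}.$$
For unrestricted schemes with $s\le n_h-2$, we prove that $\Delta$ is at least a positive constant once $\gamma$ exceeds a threshold. The constant and the threshold depend only on $b$. Both lower bounds hold for all $n_e$ and $p$. To our knowledge, the only earlier lower bound is $\Delta\ge0$. The resulting tradeoff is stated in Theorem VI.1.

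The construction combines multi-level pyramid codes [4], [7] with the shift-and-add parities of zigzag-decodable codes [8]. The converse is related to the impossibility of perfect secret sharing over countably infinite domains [9]. Aggregation forces the surviving helpers to hold additive shares of erased data about which they separately know little, and we show that such shares must be long.

## III. An Example Scheme Over the Integers

Take the parameters $(n_e,n_h,s)=(2048,16,5)$ considered in [2], with one-bit gradients. The MDS bound is $16/11\approx1.45$. Adding all 2048 gradients without overflow calls for a field such as $\mathbb F_{2053}$. A systematic MDS code over this field, with its parities sent in full, costs $1+\frac5{11}\log2053\approx6$. This is as much as repetition.

Instead, split the gradient into 11 blocks and regard them as polynomials $x_1(z),\dots,x_{11}(z)$ with coefficients in $\{0,1\}$. Form five parities in $\mathbb Z[z]$,
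$$y_\rho(z)=\sum_{t=1}^{11}z^{e(\rho,t)}x_t(z),\qquad 1\le\rho\le5,$$
where the exponents $e(\rho,t)$ are distinct powers of 2. Every minor of the matrix $(z^{e(\rho,t)})$ is a signed sum of distinct monomials. Hence any 11 of the 16 polynomials determine the gradient linearly modulo 2053.

Each helper applies its part of this linear decoder to every received polynomial and adds the results. The master adds the 16 messages, so $C_{HM}=16\log2053\approx176$. Every parity coefficient lies in $\{0,\dots,11\}$, and so $C_{EH}$ tends to $1+\frac5{11}\log12<2.63$ as $p$ grows.

In general, this method has an excess of about $\log k$. Two changes bring it to about $\frac12\log(n_h/s)$. Locality reduces the number of terms in a typical parity to roughly $n_h/s$. Signs reduce the typical size of a parity to the square root of that number.

## IV. The Integer Pyramid Scheme

### A. Construction of the Code

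Set
$$\sigma=\frac s{n_h},\qquad\eta=\frac1{b+\log(1/\sigma)},\qquad D=\lceil2\log n_h\rceil,$$
$$k_0=\Big\lceil\frac1{\sigma\eta^2}\Big\rceil,\qquad\mu_0=\Big\lceil\frac{(1+\eta)\sigma k_0}{1-\sigma}\Big\rceil,\qquad\mu_1=\Big\lceil\frac3{(1-\sigma)\eta}\Big\rceil.$$
Take a complete binary tree of height $D$. Each leaf has $k_0$ information symbols and $\mu_0$ parities. Each internal vertex has $\mu_1$ parities, and the root has $n_h\mu_1$ additional parities. A parity at a vertex $v$ *covers* the information symbols in the subtree rooted at $v$.

Let $p=2^Dk_0\ell$. Information symbol $t$ is a polynomial $x_t(z)$ whose $\ell$ coefficients are gradient coordinates. Given signs $\xi_t\in\{\pm1\}$, parity $\rho$ is
$$y_\rho(z)=\sum_{t\text{ covered by }\rho}\xi_t\,z^{e(\rho,t)}x_t(z)\in\mathbb Z[z].$$
As before, the exponents are distinct powers of 2, and they do not depend on $\ell$. Each edge chooses $\xi$ as a function of its gradient, as described in Sec. IV-D, and includes $\xi$ in every message.

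### B. Erasure Patterns

**Lemma IV.1.** The symbols can be assigned to helpers so that, whichever $s$ helpers are erased, the erased information symbols can be matched to distinct surviving parities that cover them.

*Proof:* Assign the symbols independently and uniformly at random, and fix an erased set. Each symbol is then erased independently with probability $\sigma$.

Work upwards from the leaves. At each vertex, match as many unmatched erased information symbols of its subtree as possible to its surviving parities. Keep the additional root parities in reserve. Let $O_v$ be the number left unmatched after processing $v$. We claim that $\mathbb E(1+\eta)^{O_v}\le2$.

If $N$ of the information symbols in a leaf are erased, and $S$ out of $\mu$ given parities survive, then
$$\mathbb E(1+\eta)^N\le e^{\sigma\eta k_0},\qquad\mathbb E(1+\eta)^{-S}\le e^{-\mu(1-\sigma)\eta/(1+\eta)}.$$
Also $(1+\eta)^{\max(0,y)}\le1+(1+\eta)^y$. The choice of $\mu_0$ therefore gives the claim at a leaf. At an internal vertex, independence and $\eta\le1$ give the bound $1+4e^{-3/2}<2$.

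By Markov's inequality, the reserve fails to complete the matching with probability at most $2e^{-3n_h/2}<2^{-n_h}$. A union bound over the erased sets finishes the proof. $\square$

Fix such an assignment. For an erased set, consider the square matrix of coefficients of the erased information symbols in their matched parities. Its determinant is a nonempty signed sum of distinct monomials, so it is nonzero in $\mathbb F_q[z]$ for every prime $q$. Thus, for every $\xi$ and $q$, the linear map from $\mathbb F_q^p$ to the coefficients of the surviving symbols is injective.

### C. The Aggregation Strategy

Choose a prime $q$ with $n_eL<q<2n_eL$. For every surviving set $S$ and sign vector $\xi$, fix a linear left inverse of the map above. It expresses the gradient as
$$g\equiv\sum_{j\in S}M_j^{S,\xi}v_j\pmod q,$$
where $v_j$ lists the coefficients sent to helper $j$.

Helper $j$ knows $S$ and $\xi$ for every edge that it hears. It computes its term for each such edge and sends their sum in $\mathbb F_q^p$. The master adds the messages and obtains $\sum_ig_i$ modulo $q$, which determines the integer sum.

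### D. Calculation of $C_{EH}$ and $C_{HM}$

The helper cost is $n_h(\log q)/b$.

Information coefficients are sent with $b$ bits each. For a parity at height $l$, put $\Lambda=L\sqrt{2^lk_0}$. Encode each coefficient $y$ by its sign, the $\lceil\log\Lambda\rceil$ lowest bits of $|y|$, and the remaining quotient in unary. This prefix code uses at most $\log\Lambda+3+|y|/\Lambda$ bits.

For any fixed gradient and uniformly random $\xi$, we have $\mathbb Ey^2\le\Lambda^2$. The expected length per coefficient is therefore at most $\beta+l/2$, where
$$\beta=b+\tfrac12\log k_0+4.$$
The edge uses a sign vector that minimizes its total length, which is then at most the expected total.

At height 0, the number of parities per information symbol is $\mu_0/k_0\le(1+2\eta)s/k$. At height $l\ge1$ it is at most $4\eta2^{-l}s/k$, and the reserve contributes at most $4\eta n_h2^{-D}s/k$. The shifts and the copies of $\xi$ have vanishing relative cost as $\ell\to\infty$. By (1),
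$$b+\Delta\le(1+2\eta)\beta+4\eta\sum_{l\ge1}2^{-l}\Big(\beta+\frac l2\Big)+4\eta n_h2^{-D}\Big(\beta+\frac D2\Big)+o(1).$$
For large $\ell$, the right side is $\beta+O(\eta\beta)$. Since $\frac12\log k_0\le\frac12\log\frac1\sigma+\log\frac1\eta+\frac12$, we have $\eta\beta=O(1)$. This establishes the following result.

**Theorem IV.2.** For all $n_h,s,b$ there are a gradient length $p$ and a client code which give, for every $n_e$, a systematic summing scheme with
$$\Delta\le\tfrac12\log\tfrac{n_h}s+\log\big(b+\log\tfrac{n_h}s\big)+O(1),\qquad C_{HM}\le n_h\Big(1+\frac{\log2n_e}b\Big).$$
The implied constant is absolute.

## V. Lower Bounds on the Edge Cost

We first prove entropy inequalities for a single gradient. We then show that a small helper cost supplies the additive structure they require. Finally, we apply them to random groups of helpers. All random variables take finitely many values.

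### A. Entropy of Additive Shares

For an even integer $m\ge2$, define
$$\kappa=\kappa(m)=\frac1{2b}\log\Big(1+\frac m{4L^2\log(mL)}\Big).\tag{2}$$
Note that $\kappa\le m/3$, and that $\kappa\to\infty$ as $m\to\infty$.

**Lemma V.1.** Let $U_1,\dots,U_m\in\mathcal I^p$ have any joint distribution, and let $\Sigma=\sum_l(-1)^lU_l$. Then
$$H(U_1,\dots,U_m\mid\Sigma)\le\Big(1-\frac\kappa m\Big)\sum_lH(U_l).$$

This is a non-sharp entropy form of the additive energy and Hausdorff–Young inequalities for discrete cubes [10]–[12]. Appendix A proves it with the constant (2).

Let $(A,B,U)$ be jointly distributed, with $U\in\mathcal I^p$. Its *alternating walk* starts from a copy $A_0$ of $A$ and takes $m$ steps.

- At an odd step $l$, draw $(U_l,B_l)$ from the law of $(U,B)$ given $A=A_{l-1}$.
- At an even step $l$, draw $(U_l,A_l)$ from the law of $(U,A)$ given $B=B_{l-1}$.

The triple at every step has the law of $(A,B,U)$. Put $\Sigma=\sum_l(-1)^lU_l$.

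**Lemma V.2.** The alternating walk satisfies
$$\kappa H(U)\le I(A;B,U)+\frac m2\big[I(A;U)+I(B;U)\big]+H(\Sigma\mid A_0,A_m).$$
The last term vanishes if $U=\alpha(A)+\beta(B)$ for some $\mathbb R^p$-valued functions $\alpha,\beta$.

*Proof:* Write $\mathbf U=(U_1,\dots,U_m)$. Conditioning each $U_l$ on the entire earlier walk gives
$$H(\mathbf U\mid A_0)\ge\frac m2\big[H(U\mid A)+H(U\mid B)\big].$$
On the other hand,
$$H(\mathbf U\mid A_0)\le I(\mathbf U;A_m\mid A_0)+H(\Sigma\mid A_0,A_m)+H(\mathbf U\mid\Sigma).$$
The variable $A_m$ depends on the rest of the walk only through $(B_{m-1},U_m)$. So the first term is at most $I(A;B,U)$. By Lemma V.1, the third is at most $(m-\kappa)H(U)$. Comparing the two bounds proves the inequality. In the additive case, $\Sigma$ telescopes to $\alpha(A_m)-\alpha(A_0)$. $\square$

For a general client code, erasing a helper need not hide any particular coordinate. The next lemma deals with this by combining several erasure patterns so as to hide a whole gradient. It uses an approximate notion of additivity.

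**Definition 2.** A map $\psi$ from $\mathcal W\subseteq\mathcal I^p$ to an abelian group $G$ has *defect at most* $\lambda$ if, for every $t\ge1$ and $y\in G$, the set
$$\Big\{\sum_{l=1}^t\varsigma_lw_l:\ w_l\in\mathcal W,\ \varsigma_l\in\{\pm1\},\ \sum_{l=1}^t\varsigma_l\psi(w_l)=y\Big\}$$
has at most $2^{t\lambda}$ elements.

For example, the inclusion of $\mathcal W$ in $\mathbb R^p$ has defect 0.

**Lemma V.3.** Let $r\ge2$ be even, and let $X_0,\dots,X_r$ be functions of a random vector $W\in\mathcal I^p$. Suppose that for each $a\in\{0,\dots,r\}$ there is a map
$$\psi^a(w)=\sum_{j\ne a}\psi^a_j(X_j(w))$$
with defect at most $\lambda_a$ on the support of $W$. For each $a\ge1$, split $\{0,\dots,r\}\setminus\{a\}$ into halves $T_a,T_a'$. Then
$$\kappa H(W)\le\sum_{a=1}^r\Big[I(X_{T_a};X_a,X_{T_a'})+\frac m2I(X_{T_a};X_a)+\frac m2I(X_{T_a'};X_a)\Big]+m\Big[(r+1)\lambda_0+\sum_{a=1}^r\lambda_a\Big].$$

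*Proof:* Given $W$, draw $W^1,\dots,W^r$ independently, where $W^a$ has the law of $W$ conditioned on the value $X_a(W)$. Define
$$A=\big(X_{T_a}(W^a)\big)_{a=1}^r,\qquad B=\big(X_{T_a'}(W^a)\big)_{a=1}^r.$$
The copies are independent given $W$, and $W^a$ depends on $W$ only through $X_a$. Hence
$$I(A;W)\le\sum_aI(X_{T_a};X_a),\qquad I(A;B,W)\le\sum_aI(X_{T_a};X_a,X_{T_a'}),$$
and similarly $I(B;W)\le\sum_aI(X_{T_a'};X_a)$. Apply Lemma V.2 to $(A,B,W)$. It remains to bound $H(\Sigma\mid A_0,A_m)$.

Extend step $l$ of the walk to a full sample $(W_l,W_l^1,\dots,W_l^r)$. For $j\ne a$, the value $X_j(W_l^a)$ is a component of the $A$-variable or of the $B$-variable at that step. Consecutive steps share these variables alternately. Thus, for any function $f$ into an abelian group,
$$\sum_l(-1)^lf\big(X_j(W_l^a)\big)\quad\text{is determined by }(A_0,A_m).\tag{3}$$

Fix $(A_0,A_m)$, and let $\Sigma^a=\sum_l(-1)^lW_l^a$. By (3), $\sum_l(-1)^l\psi^a(W_l^a)$ is fixed. So $\Sigma^a$ has at most $2^{m\lambda_a}$ possible values.

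Next, the equalities $X_a(W_l^a)=X_a(W_l)$ give
$$\sum_{a=1}^r\psi^0(W_l^a)-\psi^0(W_l)=\sum_{a=1}^r\ \sum_{j\ne0,a}\psi^0_j\big(X_j(W_l^a)\big).$$
By (3), the alternating sum of this expression over $l$ is also fixed. The vector $\sum_a\Sigma^a-\Sigma$ is a signed sum of $m(r+1)$ points of the support, so it has at most $2^{m(r+1)\lambda_0}$ possible values. Multiplying these counts bounds the number of values of $\Sigma$ as required. $\square$

### B. Additive Structure Forced by a Small Helper Cost

We use Plünnecke's inequality in the form proved by Petridis [13]. If $Z,\Gamma$ are finite nonempty subsets of an abelian group and $|Z+\Gamma|\le K|Z|$, then some nonempty $Z'\subseteq Z$ satisfies $|Z'+t\Gamma|\le K^t|Z'|$ for all $t\ge1$. Here $t\Gamma$ is the $t$-fold sumset.

**Lemma V.4.** Let $G$ be a finite abelian group, and let $\psi_i:\mathcal W_i\to G$ be maps on nonempty sets $\mathcal W_i\subseteq\mathcal I^p$, for $1\le i\le n_e$. Suppose that $\sum_i\psi_i(w_i)$ determines $\sum_iw_i$ on $\prod_i\mathcal W_i$. Then the maps $\psi_i$ have defects at most $\lambda_i$, where
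$$\sum_i\lambda_i\le n_e+\log|G|.$$

*Proof:* Let $\Gamma_i=\{(w,\psi_i(w)):w\in\mathcal W_i\}\subseteq\mathbb Z^p\times G$. Put $Z_0=\{0\}$, and let $Z_i$ be the larger of the sets $Z_{i-1}+\Gamma_i$ and $Z_{i-1}-\Gamma_i$.

The projection of $Z_i$ to $G$ is injective. Indeed, suppose that two signed sums have the same $G$-component. Move the negative terms to the opposite sides of the equation, and give the edges after $i$ equal inputs on both sides. We obtain two input tuples with the same value of $\sum\psi$. Their integer sums agree, and hence so do the original signed sums.

The ratios $K_i=|Z_i|/|Z_{i-1}|$ therefore satisfy $\prod_iK_i\le|G|$. Put $\widetilde\Gamma=\Gamma_i\cup(-\Gamma_i)$, so that $|Z_{i-1}+\widetilde\Gamma|\le2K_i|Z_{i-1}|$. Choose $Z'\subseteq Z_{i-1}$ by Plünnecke's inequality. If the elements of $F\subseteq t\widetilde\Gamma$ have a common $G$-component, injectivity gives
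$$|Z'|\,|F|=|Z'+F|\le(2K_i)^t|Z'|.$$
We may thus take $\lambda_i=\log(2K_i)$. $\square$

For arbitrary helper functions, we have a two-party statement. Its proof uses the conditioning introduced for direct-sum theorems by Barak, Braverman, Chen and Rao [14].

**Lemma V.5.** Let $W_1,\dots,W_{n_e}$ be independent. Let $P_i,Q_i$ be functions of $W_i$ that together determine it. Suppose that a function $Y_P$ of $\mathbf P=(P_i)_i$ and a function $Y_Q$ of $\mathbf Q=(Q_i)_i$ together determine $\sum_iW_i$. Then there are random variables $V_i$ and $\mathbb R^p$-valued functions $\alpha_i,\beta_i$ such that
$$W_i=\alpha_i(V_i,P_i)+\beta_i(V_i,Q_i),$$
$$\sum_i\big[I(V_i;W_i\mid P_i)+I(V_i;W_i\mid Q_i)\big]\le H(Y_P)+H(Y_Q).$$

*Proof:* Put $V_i=(Y_P,Y_Q,P_{<i},Q_{>i})$. Given $(P_{<i},Q_{>i},W_i)$, the vectors $W_{<i}$ and $W_{>i}$ are independent. Fixing $Y_P$ then constrains only $W_{>i}$, in a way that depends on $W_i$ only through $P_i$. Likewise, fixing $Y_Q$ constrains only $W_{<i}$, and depends on $W_i$ only through $Q_i$.

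Given $(V_i,W_i)$, the law of $W_{>i}$ is therefore a function of $(V_i,P_i)$, and the law of $W_{<i}$ is a function of $(V_i,Q_i)$. Take conditional expectations in
$$W_i=\sum_{i'}W_{i'}-\sum_{i'>i}W_{i'}-\sum_{i'<i}W_{i'}.$$
Since $V_i$ determines the first sum, this gives the required representation.

By independence of the edges,
$$I(V_i;W_i\mid Q_i)\le I(Y_P;P_i\mid P_{<i},\mathbf Q),\qquad I(V_i;W_i\mid P_i)\le I(Y_Q;Q_i\mid Q_{>i},\mathbf P).$$
Summing over $i$ and using the chain rule completes the proof. $\square$

### C. A Random Grouping of the Helpers

Fix a scheme with gain $\gamma$, and let the gradients be independent and uniform. Let $u$ be the average of $H(c_{ij})/(bp)$ over $i$ and $j$. The strings are prefix-free, so $n_hu\le C_{EH}$. Any $k$ strings of an edge determine its gradient, as is seen by fixing all other gradients. Hence $ku\ge1$.

Choose an integer $1\le s'\le s$ and an even $r\ge2$ with $rs'\le k$. Define
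$$h=s'u,\qquad\delta=ku-1,\qquad\omega=\delta/h.$$
From (1) we have $s\Delta/b\ge n_h\delta$. Since $h\ge s'/k$, it follows that
$$\Delta\ge b\,\omega\,\frac{n_hs'}{ks}.\tag{4}$$

Partition the helpers uniformly at random into:

- groups $J_0,\dots,J_r$, each of size $s'$;
- a set $C$ of size $k-rs'$;
- a set $O$ of size $s-s'$.

For every edge, condition on the strings that it sends to $C$. The gradients remain independent, and each is uniform on a set $\mathcal W_i$. For a given edge, write $W$ for its conditioned gradient and $X_a$ for the strings that it sends to $J_a$. Any $r$ of the variables $X_0,\dots,X_r$ determine $W$.

Let $\langle\cdot\rangle$ denote the average over the edge, the partition and the conditioning values, divided by $bp$. Let $F(j)$ be this average for the joint entropy of $j$ of the variables $X_a$. By symmetry and submodularity, $F$ is well defined and concave. Moreover,
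$$F(j)\le jh,\qquad F(r)=F(r+1)=\langle H(W)\rangle\ge1-(k-rs')u=rh-\delta.\tag{5}$$
In particular,
$$F(r/2+1)-F(r/2)\ge\frac{F(r)-F(r/2)}{r/2}\ge h-\frac{2\delta}r.$$
Thus, whenever $T,T'$ are halves of $\{0,\dots,r\}\setminus\{a\}$,
$$\langle I(X_T;X_a)\rangle\le\frac{2\delta}r,\qquad\langle I(X_T;X_a,X_{T'})\rangle\le h+\delta.\tag{6}$$

Let $\epsilon_a$ be the matrix in which every edge loses its links to $J_a\cup O$. Under our conditioning, the helpers in $C\cup J_a\cup O$ send constants. The other $r$ groups must therefore deliver the sum.

Let $N_a$ be the total of $\log|G_j^{\epsilon_a}|$ over the helpers in those groups, divided by $n_e$. Given the erased set, these helpers form a uniformly random $rs'$-subset of the $k$ survivors. Hence
$$\langle N_a\rangle\le\frac{rs'}{k\gamma}\le\frac{rh}\gamma.\tag{7}$$

### D. Calculation for Summing and Systematic Schemes

Take $s'=s$. We show that both kinds of scheme satisfy
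$$\kappa(m)\le(1+\omega)\Big(1+\frac{3m}r\Big)+\frac{3mr}\gamma.\tag{8}$$

*1) Summing schemes.* For each $a$, apply Lemma V.4 to the scheme under $\epsilon_a$. Take $G$ to be the product of the message groups of the helpers in the $r$ surviving groups, and $\psi_i$ to be the contribution of edge $i$. These maps have the form required by Lemma V.3. By (7), their defects satisfy
$$\langle\lambda_a\rangle\le\frac{rh}\gamma+\frac1{bp}.$$
Running the scheme on many independent blocks changes neither its costs nor $u$, and makes $1/(bp)$ arbitrarily small. We may therefore drop this term. Averaging Lemma V.3 and using (5) and (6), we obtain
$$\kappa(rh-\delta)\le r(h+\delta)+2m\delta+\frac{m(2r+1)rh}\gamma.$$
Division by $rh$, together with $\kappa\le m$, gives (8).

*2) Systematic schemes.* Let $U$ be obtained from $W$ by setting to zero all coordinates not assigned to a helper in $J_0$. Then $U$ is a function of $X_0$. Since $O$ is empty, the corresponding vectors for $J_0,\dots,J_r$ together determine $W$. By symmetry and (5),
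$$\langle H(U)\rangle\ge\frac{rh-\delta}{r+1}.$$

Put $P=(X_1,\dots,X_{r/2})$ and $Q=(X_{r/2+1},\dots,X_r)$. Apply Lemma V.5 under $\epsilon_0$ to obtain $V$. Given $V$, the vector $W$ is a function of $P$ plus a function of $Q$, and so is $U$. Apply Lemma V.2 conditionally on $V$, and add the inequality $\kappa I(U;V)\le mI(U;V)$. This yields
$$\kappa H(U)\le I(P;Q,U\mid V)+\frac m2\big[I(P,V;U)+I(Q,V;U)\big].$$
Since $P,Q,U$ are functions of $W$, the chain rule gives
$$I(P;Q,U\mid V)\le I(P;Q,X_0)+I(V;W\mid Q),$$
$$I(P,V;U)\le I(P;X_0)+I(V;W\mid P).$$
The second inequality also holds with $Q$ in place of $P$. Averaging, and using Lemma V.5 with (6) and (7), we obtain
$$\kappa\,\frac{rh-\delta}{r+1}\le h+\delta+\frac{2m\delta}r+\frac{mrh}\gamma.$$
After division by $h$, the left side is $\kappa-\kappa(1+\omega)/(r+1)$. Since $\kappa\le m$, (8) follows.

*3) Choice of parameters.* Let $R=\min\{n_h/s,\sqrt\gamma\}$, and suppose first that $R\ge17$. Let $r$ be the largest even integer not exceeding $R-1$. Then $r\ge16$, $rs\le k$ and $r^2\le\gamma$. Let $m$ be the largest even integer not exceeding $r/\log r$.

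The last term of (8) is now at most 1, so
$$\kappa-1\le(1+\omega)\Big(1+\frac3{\log r}\Big).$$
As $\kappa\le\frac12\log r$ and $\omega\ge0$, this implies $\omega\ge\kappa-4$. By (2) and (4),
$$\Delta\ge b\kappa-4b\ge\tfrac12\log m-\tfrac12\log\log(mL)-5b-1.$$
Here $\log m=\log R-\log\log R-O(1)$. For $R<17$ we simply use $\Delta\ge0$. We have shown the following.

**Theorem V.6.** For all $n_e$ and $p$, every summing or systematic scheme with gain $\gamma\ge1$ satisfies
$$\Delta\ge\tfrac12\log R-\log\log(4R)-O(b),\qquad R=\min\{n_h/s,\sqrt\gamma\}.$$
The implied constant is absolute.

**Remark 1.** For summing schemes, the bound with $R=n_h/s$ also holds if only the *average* helper cost over $\Omega(s)$ is at most $n_e/R^2$.

To see this, choose an independent partition for each edge, and let row $i$ of $\epsilon_a$ erase that edge's group $J_a$. Each $\epsilon_a$ is then uniform on $\Omega(s)$, and (5) and (6) are unchanged. Apply Lemma V.4 with the product of all helper groups, absorbing constant components into one of the maps $\psi^a_j$. This gives $\langle\lambda_a\rangle\le R^{-2}+1/(bp)$. The last term of (8) is replaced by $3m/(R^2h)\le3m/R\le1$, and the rest of the calculation is the same.

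### E. Calculation for Arbitrary Schemes

Assume $k\ge2$. Take $r=2$ and $s'=\min\{s,\lfloor k/2\rfloor\}$.

Under each $\epsilon_a$ only two groups survive. Call their strings $P$ and $Q$, and apply Lemma V.5 to obtain $V^a$. The chain rule gives
$$I(V^a;W)\le I(V^a;W\mid P)+I(V^a;W\mid Q)+I(P;Q).$$
By (6) and (7), the average of the right side is at most $2h/\gamma+\delta$. Couple $V^0,V^1,V^2$ independently given $W$, and call the triple $V$. Then
$$\langle I(V;W)\rangle\le\nu:=3\delta+6h/\gamma.$$

Given any value of $V$, the identity map on the support of $W$ has all three representations required by Lemma V.3, with defect 0. Conditioning on $V$ lowers $H(W)$ by $I(V;W)$. It raises the mutual information between two functions of $W$ by at most the same amount. Lemma V.3 therefore gives
$$\kappa(2h-\delta-\nu)\le2(h+\delta+\nu)+2m(\delta+\nu).$$

Choose an even $m=m_b$ with $\kappa(m)\ge2$. Since $\kappa+2+2m\le4m$, we get $2h\le4m(\delta+\nu)$, that is,
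$$1\le8m\omega+\frac{12m}\gamma.$$
If $\gamma\ge24m$, then $\omega\ge1/(16m)$. Finally, $n_hs'/(ks)\ge1/3$, because either $s'=s$ or $s'\ge k/3$. With (4), this proves the next theorem.

**Theorem V.7.** Let $1\le s\le n_h-2$. For all $n_e$ and $p$, every scheme with gain $\gamma\ge24m_b$ has $\Delta\ge b/(48m_b)$. No restriction is placed on the client codes or the helper functions.

## VI. The Tradeoff Between $C_{EH}$ and $C_{HM}$

For given $n_h,s,b$, let $\Delta^*(\gamma)$ be the infimum of the excess over all $n_e$, all $p$, and all summing or systematic schemes with gain $\gamma$.

**Theorem VI.1.** For each $b\ge1$ there are positive constants $c_b,C_b,\gamma_b$ such that the following hold for $1\le s\le n_h-2$ and $\gamma\ge\gamma_b$.

1. The optimal excess satisfies
$$c_b\log\big(2\min\{\gamma,n_h/s\}\big)\le\Delta^*(\gamma)\le C_b\log\big(2\min\{\gamma,n_h/s\}\big).$$
2. If also $\gamma\ge(n_h/s)^2$, then, with an absolute implied constant,
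$$\Delta^*(\gamma)=\frac12\log\frac{n_h}s+O\Big(b+\log\log\frac{4n_h}s\Big).$$
3. Every scheme with gain $\gamma$, even one that is neither summing nor systematic, has $\Delta\ge c_b$.

The upper bounds are attained, for suitable $p$ and all sufficiently large $n_e$, by schemes that are both systematic and summing.

*Proof:* For the upper bounds, use Proposition 1 when $\gamma<n_h/s$ and Theorem IV.2 otherwise. The gain in Theorem IV.2 tends to infinity with $n_e$.

Theorem V.7 gives part 3, and Theorem V.6 gives the lower bound in part 2. For part 1, Theorem V.6 gives $\Delta\ge\frac14\log(2R)$ once $R$ exceeds a constant depending on $b$. Theorem V.7 covers the smaller values of $R$. It remains to note that $2\log(2R)\ge\log(2\min\{\gamma,n_h/s\})$. $\square$

For example, take one-bit gradients and a straggling fraction $\sigma=s/n_h\to0$. Among summing or systematic schemes with $C_{HM}=o(n_e)$, the least edge cost satisfies
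$$C_{EH}-1=\big(\tfrac12+o(1)\big)\,\sigma\log\frac1\sigma,$$
whereas the MDS bound gives $(1+o(1))\sigma$. When $s$ is a fixed fraction of $n_h$, as in the scaling suggested in [2], part 3 and Theorem IV.2 determine the order of the excess among all schemes.

Two questions are left open. We have not determined the leading constant of $\Delta^*(\gamma)$ for $\gamma$ well below $(n_h/s)^2$. For schemes that are neither summing nor systematic, we have proved only the constant lower bound.

## Appendix A: Proof of Lemma V.1

Reflecting $\mathcal I$ for odd $l$, we may assume that $\Sigma=\sum_lU_l$. Put
$$\theta=1-\frac\kappa m,\qquad q=\frac1\theta\le\frac32,\qquad M=4L^2\log(mL).$$

It suffices to treat $p=1$. Indeed, let superscripts denote coordinates. The scalar inequality, applied conditionally, gives
$$H(\mathbf U\mid\Sigma)\le\sum_tH(\mathbf U^t\mid\mathbf U^{<t},\Sigma^t)\le\theta\sum_{t,l}H(U_l^t\mid\mathbf U^{<t})\le\theta\sum_lH(U_l).$$
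In the scalar case, conditioning on $\Sigma$ lets us assume that $\Sigma$ is a constant $c$.

Let $f_l(x)=\Pr(U_l=x)^\theta$, so that $\|f_l\|_q=1$. Write $\hat f(\tau)=\sum_xf(x)e^{2\pi\mathrm ix\tau}$ for $\tau\in[0,1]$. Jensen's inequality, Fourier inversion and Hölder's inequality give
$$H(\mathbf U)-\theta\sum_lH(U_l)\le\log\big[(f_1*\dots*f_m)(c)\big]\le\sum_l\log\|\hat f_l\|_m.$$
It is therefore enough to prove $\|\hat f\|_m\le\|f\|_q$ for every nonzero $f\ge0$ on $\mathcal I$. Let $x$ be the ratio of the second largest value of $f$ to the largest.

*Case 1: $x\le(5mL^2)^{-2}$.* Translate and scale so that the largest value is $f(0)=1$. Then $|\hat f|^2=1+v$, where $|v|\le3Lx$ and $\int v\le Lx^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\int|\hat f|^m\le\int e^{mv/2}\le1+3m^2L^2x^2\le1+\tfrac23mx^{3/2}\le(1+x^q)^{m/q}\le\|f\|_q^m.$$

*Case 2: $x>(5mL^2)^{-2}$.* Scale $f$ to be a probability distribution, and let $H\le b$ be its entropy. Let $p_1\ge p_2$ be its two largest values, taken at points a distance $d\ge1$ apart. Jensen's inequality gives $\|f\|_q^m\ge2^{-\kappa H}$.

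We have $|\hat f(\tau)|^2\le1-4p_1p_2\sin^2(\pi d\tau)$. Hence
$$\int|\hat f|^m\le\int_0^1\frac{\mathrm d\tau}{1+2mp_1p_2\sin^2(\pi d\tau)}=(1+2mp_1p_2)^{-1/2}.$$
Now $p_1\ge1/L$, and
$$(25m^2L^5)^{-1}\le p_2\le1-p_1\le Lp_2.$$
By Fano's inequality,
$$H\le(1-p_1)\log\frac{eL}{1-p_1}\le8Lp_2\log(mL).$$
It follows that $2mp_1p_2\ge mH/M\ge(m/M)(H/b)$. Since $H/b\le1$, concavity of the logarithm gives
$$\tfrac12\log(1+2mp_1p_2)\ge\frac H{2b}\log\Big(1+\frac mM\Big)=\kappa H.$$
Thus $\int|\hat f|^m\le2^{-\kappa H}\le\|f\|_q^m$. $\square$
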